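# Convergence of Distances and Reparametrisations in PDE-based Shape Registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wøien and Grasmair compute square root velocity distances between curves with four monotone schemes for a Hamilton–Jacobi–Bellman equation. They proved convergence, without a rate, for $C^1$ immersions, and left the convergence of the computed reparametrisations open. We show that the four schemes converge for all non-constant absolutely continuous curves. For piecewise $C^{2,1}$ immersions whose break points lie on the grid, the error in the optimal value is $O(h\log(1/h))$, although the forcing term of the equation may jump and vanish on open sets. This order is sharp for each scheme. We also show that the original backtracking can fail for two of the schemes, even for analytic curves. We replace it by a level set method of the same quadratic complexity. Its reparametrisations are asymptotically optimal for absolutely continuous curves, and optimal up to $O(h\log(1/h))$ in the piecewise smooth case above.

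## 1 Introduction

Outlines of objects, protein backbones and recorded motions are commonly modelled as curves whose parametrisation carries no information. A standard way of comparing such data is the *Square Root Velocity* (SRV) distance [16, 17]. To evaluate it, one has to register the two curves, that is, to maximise a non-concave functional over all pairs of reparametrisations. The optimal value determines the distance, and a maximiser determines a geodesic between the shapes.

Global solvers for this problem include dynamic programming over piecewise linear reparametrisations [16] and an exact algorithm for polygons [15]. Wøien and Grasmair [19] instead approximate a value function $u$, which solves the Hamilton–Jacobi–Bellman (HJB) equation $\partial_1u\,\partial_2u=f^2/4$ on the unit square. They propose four monotone schemes of complexity $O(N^2)$ on a grid of step size $h=1/N$. Two of these, $(\mathrm U_1)$ and $(\mathrm V_1)$, go back to [6] and [5]; the others are called $(\mathrm U_\infty)$ and $(\mathrm V_\infty)$. Using [1], they prove convergence for continuous $f$, for an abstract family containing these schemes [19, Theorems 3 and 4]. They observe roughly linear convergence, and list an $O(\sqrt h)$ rate and the convergence of their backtracking method as open problems.

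The closest quantitative result we know of is due to Calder [5, Theorem 1.1]. For $(\mathrm V_1)$ it gives $|u_h^2-u^2|\le C\sqrt h$, provided that $f$ is Lipschitz and strictly positive. The order $1/2$ is the classical one for monotone schemes [9], and it is also known for certain eikonal equations with positive discontinuous data [10]. For smooth convex Hamiltonians and semiconcave data, order one holds in $L^1$ [2]. For uniformly convex Hamiltonians, the related vanishing viscosity approximation has the rate $\varepsilon\log(1/\varepsilon)$ [7, 8]. These results do not cover typical registration problems. There, $f$ vanishes wherever the tangents form an obtuse angle, $f$ jumps at the corners of the curves, and $u$ need not be Lipschitz.

In this paper, we prove the following results for the four schemes.

- They converge uniformly for all non-constant absolutely continuous curves, for which $f$ need not be bounded or continuous.
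- For piecewise $C^{2,1}$ immersions with break points on the grid, the error is $O(\sqrt h)$ on the whole grid and $O(h\log(1/h))$ in the optimal value. No positivity of $f$ and no uniqueness of the registration is needed. The second order is sharp for every scheme.
- The backtracking of [19] does not converge in general for $(\mathrm U_1)$ and $(\mathrm V_1)$. A different $O(N^2)$ procedure, applied to $(\mathrm U_1)$ or $(\mathrm U_\infty)$, yields asymptotically optimal reparametrisations for absolutely continuous curves. Under the piecewise smoothness assumption above, they are optimal up to $O(h\log(1/h))$.

Compared with [5], our rate requires piecewise semiconvexity of $f$, but allows zeros and jumps.

The proofs build on several known ideas. Mollifying a supersolution of one convex problem to obtain an approximate supersolution of another is the method of Krylov [13]. Our mollification radius is modelled on the step weights of polynomial approximation [11]. The registration uses the Markov chain of a monotone scheme [14], whose occupation probabilities are a discrete form of the adjoint variable of [12], and the coarea rounding of [18]. The main new points are that mollification changes $f$ essentially by a product of functions of one variable, and that such a product can be absorbed by a reparametrisation.

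Section 2 recalls the problem and the schemes. Section 3 constructs the smoothing operator, and Section 4 proves the error estimates. Reparametrisations and geodesics are treated in Section 5, and sharpness in Section 6.

## 2 Preliminaries

### 2.1 The Shape Distance and the Value Function

Let $I=[0,1]$, and let $c_1,c_2\colon I\to\mathbb R^d$ be absolutely continuous curves, scaled to length one. Their SRV transforms $q_l=\dot c_l/\sqrt{|\dot c_l|}$, set to zero where $\dot c_l=0$, have norm one in $L^2$. We write $\|\cdot\|$ for this norm, and $a_+=\max\{a,0\}$.

A *path to* $x\in I^2$ is an absolutely continuous map $\varphi\colon I\to I^2$ with non-decreasing components, $\varphi(0)=0$ and $\varphi(1)=x$. The shape distance is $\arccos\sup J$, where the supremum runs over all paths to $\mathbf 1=(1,1)$ and
$$J(\varphi)=\int_I\langle q_1(\varphi_1),q_2(\varphi_2)\rangle\sqrt{\varphi_1'\varphi_2'}\,dt.\tag{1}$$
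For a Borel function $g\ge0$, define
$$J_g(\varphi)=\int_I g(\varphi)\sqrt{\varphi_1'\varphi_2'}\,dt,\qquad u[g](x)=\sup\{J_g(\varphi):\varphi\text{ is a path to }x\}.$$
The values of $g$ on finitely many horizontal and vertical lines do not affect $J_g$. The *forcing term* is $f(x)=\langle q_1(x_1),q_2(x_2)\rangle_+$, and the *value function* is $u=u[f]$. One has $u(\mathbf 1)=\sup J$; see [4] for $C^1$ curves. The general case follows from Theorem 10, whose proof does not use this identity.

### 2.2 The Schemes

Let $N\ge2$, $h=1/N$ and $t_i=ih$, and denote the grid cells by $Q_{ij}=(t_{i-1},t_i)\times(t_{j-1},t_j)$. Let $A$ be one of the sets $A_r=\{\alpha\in\mathbb R^2_{\ge0}:|\alpha|_r=1\}$, $r\in\{1,\infty\}$. For a grid function $w$ and $\alpha\in A$, consider the convex combination
$$\Pi_\alpha w_{ij}=(1-\alpha_2)w_{i-1,j}+(1-\alpha_1)w_{i,j-1}+(\alpha_1+\alpha_2-1)w_{i-1,j-1}.$$
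Suppose that $g\ge0$ has the constant value $g_{ij}$ on $Q_{ij}$, and put $r_{ij}(\alpha)=hg_{ij}\sqrt{\alpha_1\alpha_2}$. With zero values on the axes, the schemes of [19] are
$$u_{ij}=\max_{\alpha\in A}\bigl(\Pi_\alpha u_{ij}+r_{ij}(\alpha)\bigr),\tag{2}$$
$$u_{ij}=\max_{\alpha\in A}\Bigl(r_{ij}(\alpha)+\sqrt{r_{ij}(\alpha)^2+\Pi_\alpha(u^2)_{ij}}\Bigr).\tag{3}$$
For $A=A_r$ these are $(\mathrm U_r)$ and $(\mathrm V_r)$, respectively. We denote their solutions by $u_h^U[g]$ and $u_h^V[g]$.

As in [19, Appendix A], the schemes are run with $g=f_h:=\langle q_{1,h},q_{2,h}\rangle_+$, whose cell values we call $f_{ij}$. Here $q_{l,h}=\dot c_{l,h}/\sqrt{|\dot c_{l,h}|}$, and $c_{l,h}$ is the piecewise linear interpolant of $c_l$. We have $\|q_{l,h}\|\le1$. Moreover, $q_{l,h}\to q_l$ in $L^2$, because $\dot c_{l,h}\to\dot c_l$ in $L^1$ and $v\mapsto v/\sqrt{|v|}$ is $\frac12$-Hölder continuous.

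With $\Delta_1w_{ij}=w_{ij}-w_{i-1,j}$ and $\Delta_2w_{ij}=w_{ij}-w_{i,j-1}$, we have
$$w_{ij}-\Pi_\alpha w_{ij}=\alpha_1\Delta_1w_{ij}+(1-\alpha_1)\Delta_2w_{ij}+(\alpha_1+\alpha_2-1)\Delta_2w_{i-1,j}.\tag{4}$$
Suppose that $W$ is non-negative on the axes, positive elsewhere, and satisfies
$$W_{ij}^2-\Pi_\alpha(W^2)_{ij}\ge2W_{ij}\,r_{ij}(\alpha)\qquad\text{for all }\alpha\in A,\ i,j\ge1.\tag{5}$$
Then $W_{ij}\ge2r_{ij}(\alpha)$. Completing the square and using induction gives $u_h^V[g]\le W$.

**Lemma 1.** *The solutions of (2) and (3) are non-decreasing in both indices, and $u_h^U[g]\le u_h^V[g]$ for the same $A$. For fixed $x$, each of the functionals $Z[g]=u[g](x)$, $u_h^U[g](x)$, $u_h^V[g](x)$ is monotone and sublinear in $g$. If $g(y)=a(y_1)b(y_2)$, then $Z[g]\le2\|a\|\|b\|$.*

*Proof.* Monotonicity in the indices follows by choosing $\alpha=(1,0)$ and $\alpha=(0,1)$. The inequality $u_h^U\le u_h^V$ follows from Jensen's inequality. The functional $J_g$ and both updates are monotone and sublinear in their non-negative arguments, and hence so is $Z$.

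For $u[g]$, the last claim is the Cauchy–Schwarz inequality. For the schemes, let $\varepsilon,\theta>0$ and
$$W_{ij}=\varepsilon+\theta h\sum_{k\le i}a_k^2+\theta^{-1}h\sum_{k\le j}b_k^2.$$
Then $W-\Pi_\alpha W\ge2r(\alpha)$ by (4). Since $W$ is non-decreasing, $W^2-\Pi_\alpha(W^2)\ge W(W-\Pi_\alpha W)$. Thus (5) holds. Let $\varepsilon\to0$ and minimise over $\theta$. ∎

In particular, $|Z[g]-Z[\tilde g]|\le Z[|g-\tilde g|]$, and therefore
$$\bigl|Z[\langle p_1,p_2\rangle_+]-Z[\langle\tilde p_1,\tilde p_2\rangle_+]\bigr|\le2\|p_1-\tilde p_1\|\|p_2\|+2\|\tilde p_1\|\|p_2-\tilde p_2\|.\tag{6}$$

## 3 A Piecewise Regular Variational Problem

The error estimates hold for any $f$ and $f_h$ with the following properties, whether or not they come from curves.

**Assumption 1.** *There are $L>0$ and a finite set $T\subset I$ containing $0$ and $1$ such that:*

- (a) *All points of $T$ are grid points.*
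- (b) *On each product of two components of $I\setminus T$, we have $0\le f\le L$, the function $f$ is $L$-Lipschitz, and $f+L|x|^2$ is convex.*
- (c) *On each cell, $f_h$ is a non-negative constant and $|f_h-f|\le Lh$.*

Suppose that (a) holds and that both curves are $C^{2,1}$ immersions on the closure of each component of $I\setminus T$. Then the $q_l$ are piecewise $C^{1,1}$ and $|q_{l,h}-q_l|=O(h)$. Since the positive part of a semiconvex function is semiconvex, (b) and (c) hold with $L$ independent of $h$. This includes polygons.

From now on, $C,c>0$ and the constants in $O(\cdot)$ depend at most on $L$ and $T$. Further dependencies are shown by a subscript.

### 3.1 A Graded Length Scale

Fix a node $z$ with $z_1,z_2>0$, and set
$$\ell(z)=\min\{z_l-t:\ l\in\{1,2\},\ t\in T,\ t<z_l\},\qquad E=\frac{h}{\sqrt{\ell(z)}}\log\Bigl(1+\frac{\ell(z)}h\Bigr).$$
We work on $\Omega=[0,z_1]\times[0,z_2]$ and set $f=f_h=0$ outside $\Omega$. Let $T_l=(T\cap[0,z_l])\cup\{z_l\}$. The components of $[0,z_l]\setminus T_l$ are called *pieces*; their lengths are at least $h$. A point $x$ is *regular* if it lies in a product of two pieces.

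The function $\phi(n)=n^{-1/2}\log(1+n)$ satisfies $\phi(n')\le3\phi(n)$ for $n'\ge n\ge1$. Hence, for every piece $P$,
$$E\le C\sqrt h,\qquad h\log(1+1/h)\le CE,\qquad h|P|^{-1/2}\log(1+|P|/h)\le CE.\tag{7}$$

The following functions are defined separately on the two axes; the argument will show which axis is meant. On a piece $P=(t_-,t_+)$, let
$$\sigma(t)^2=h^2+h\,\frac{(t-t_-)(t_+-t)}{|P|},$$
and let $\sigma=h$ elsewhere on $\mathbb R$. Put
$$\eta=\frac h\sigma,\qquad s(t)=\int_0^t\frac{dy}{\sigma(y)},\qquad X=s^{-1},\qquad\delta(t)=\operatorname{dist}(t,T_l).$$
For $x\in\mathbb R^2$, write $\eta_x=\max\{\eta(x_1),\eta(x_2)\}$. We have
$$h\le\sigma\le\sqrt h,\qquad\sqrt h\le\eta\le1,\qquad h^2+\tfrac12h\delta\le\sigma^2\le h^2+h\delta\ \text{ on }[0,z_l].\tag{8}$$

The function $\sigma^2$ is $h$-Lipschitz. Since $X'=\sigma(X)$ and $X''=\frac12(\sigma^2)'(X)$, we get $|X''|\le h/2$. Consequently, $|s(y)-s(t)|\le R$ implies
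$$\sigma(y)=\sigma(t)+O_R(h),\qquad c_R\le\frac{\sigma(y)}{\sigma(t)}\le C_R,\qquad y-t=\sigma(t)\bigl(s(y)-s(t)\bigr)+O_R(h).\tag{9}$$
Conversely, if $|y-t|\le R\sigma(t)$, then $\sigma(t)\le\sigma+Rh\le(R+1)\sigma$ between $t$ and $y$. Thus $|s(y)-s(t)|\le R(R+1)$. Finally, (8) gives
$$\int_P\eta^2\,dt\le4h\log(1+|P|/h),\qquad\delta\ge(\eta^{-1}-\eta)\,\sigma.\tag{10}$$

The next lemma is the reason why no lower bound on $f$ or on the slopes of optimal paths is needed.

**Lemma 2.** *Let Assumption 1 hold, and let $\lambda_1,\lambda_2\ge0$ be continuous with $|\lambda_l-1|\le M\eta^2$. Then*
$$\bigl|u[\lambda_1(x_1)\lambda_2(x_2)f](z)-u(z)\bigr|\le C_ME.$$
*Moreover, $u[\sqrt h\,\eta_x](z)\le CE$. The same bound holds for the schemes when $\eta_x$ is evaluated at the cell centres.*

*Proof.* The last two claims follow from Lemma 1, (7), (9) and (10), since $\eta_x\le\eta(x_1)+\eta(x_2)$.

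For the first claim, we may assume by approximation that $\lambda_l>0$. On each piece $P$, let $\nu_l$ be the mean of $\lambda_l^2$. By (10),
$$\int_P|\lambda_l^2-1|\,dt\le e_P:=C_Mh\log(1+|P|/h).$$
Thus $|\nu_l-1|\le e_P/|P|$ on $P$, and (7) gives $\|\nu_l-1\|\le C_ME$.

The map $\psi_l(t)=\int_0^t\lambda_l^2/\nu_l$ is bi-Lipschitz and maps every piece onto itself. On $P$ we have $\nu_l|\psi_l(t)-t|\le2e_P$. If $\nu_l<\frac12$, then $|P|\le2e_P$. In either case,
$$|\psi_l(t)-t|\le4e_P\le C_ME.$$
Composition with $\psi=(\psi_1,\psi_2)$ permutes the paths to $z$. Therefore
$$u[\lambda_1\lambda_2f](z)=u[g](z),\qquad g=\sqrt{\nu_1\nu_2}\;f\circ\psi^{-1}.$$
Since $|g-f|\le C_M(|\nu_1-1|+|\nu_2-1|+E)$, Lemma 1 completes the proof. ∎

### 3.2 The Smoothing Operator

Let $\rho$ be the probability density proportional to $(25-\tau^2)_+^2$. It is even, and both $\sqrt\rho$ and $\rho'$ are Lipschitz. Set $\kappa(t,y)=\rho(s(y)-s(t))$. For a bounded function $U$ on $\mathbb R^2$, define
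$$SU(x)=\int_{\mathbb R^2}U\bigl(X(s(x_1)+\tau_1),X(s(x_2)+\tau_2)\bigr)\rho(\tau_1)\rho(\tau_2)\,d\tau.$$
This is a convolution in the coordinates $s$. It preserves bounds and monotonicity, and $SU\in C^1$. If $U$ is monotone in $y_1$, with distributional derivative $\partial_1U$, then
$$\partial_1SU(x)=\int\frac{\kappa(x_1,y_1)}{\sigma(x_1)}\,\frac{\kappa(x_2,y_2)}{\sigma(y_2)}\,\partial_1U(dy).\tag{11}$$
The formula for $\partial_2$ is symmetric.

We need two classes of weights. The constants in their definitions will be absolute in every application.

- A function $k\ge0$ on $\mathbb R$ is a *kernel at $t$* if $\int k\ge1-C\eta(t)^2$, and each value $k(y)$ is an average of numbers $\kappa(t',y')/\sigma(t')$ or $\kappa(t',y')/\sigma(y')$ with $|t'-t|\le h$ and $|y'-y|\le2h$.
- Given $x$, write $\sigma_l=\sigma(x_l)$ and $\rho_x(y)=\prod_l\sigma_l^{-1}\rho((y_l-x_l)/\sigma_l)$. A function $K\ge0$ on $\mathbb R^2$ is a *window at $x$* if it vanishes outside the box $|y_l-x_l|\le C\sigma_l$, $l=1,2$, and
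$$\bigl|\sqrt K-\sqrt{\rho_x}\bigr|\le C\eta_x/\sqrt{\sigma_1\sigma_2}.$$

**Lemma 3.** (a) *For all $t,y_0\in\mathbb R$,*
$$\int\frac{\kappa(t,y)}{\sigma(y)}\,dy=1,\qquad\int\frac{\kappa(t,y)}{\sigma(t)}\,dy\ge1-C\eta(t)^2,\qquad h\!\!\sum_{y\in y_0+h\mathbb Z}\!\frac{\kappa(t,y)}{\sigma(t)}\ge1-C\eta(t)^2.$$

(b) *If $k_l$ is a kernel at $x_l$, then $K(y)=k_1(y_1)k_2(y_2)$ is a window at $x$ with $\int K\ge1-C\eta_x^2$. Moreover, $K(y)\ge c/(\sigma_1\sigma_2)$ whenever $|s(y_l)-s(x_l)|\le1$ for $l=1,2$.*

*Proof.* (a) The identity is a change of variables. The inequalities are trivial unless $\eta(t)$ is small. In that case, (9) and (10) show that the support of $\kappa(t,\cdot)$ lies in one piece $P$. There $X'''=-(h/|P|)X'$, and $h/|P|\le2\eta(t)^2$ by (8). As $\rho$ is even, Taylor's formula gives
$$\int\kappa(t,y)\,dy=\int\rho(\tau)X'(s(t)+\tau)\,d\tau=\sigma(t)\bigl(1+O(\eta(t)^2)\bigr).$$
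Since $|\sigma'|\le\frac12$, we also have $\int|\partial_y^2\kappa|\,dy\le C/\sigma(t)$. The error of the trapezoidal rule for this integral is therefore at most $Ch^2/\sigma(t)$, which gives the last inequality.

(b) Let $k$ be a kernel at $t$. Both $k(y)$ and $\rho((y-t)/\sigma(t))$ vanish unless $|s(y)-s(t)|\le C$. For such $y$, (9) gives
$$s(y')-s(t')=\frac{y-t}{\sigma(t)}+O(\eta(t)),\qquad\frac{\sigma(t)}{\sigma(t')},\ \frac{\sigma(t)}{\sigma(y')}=1+O(\eta(t)).$$
Because $\sqrt\rho$ is Lipschitz, it follows that
$$\bigl|\sqrt{\sigma(t)k(y)}-\sqrt{\rho((y-t)/\sigma(t))}\bigr|\le C\eta(t).$$
Indeed, this holds for each number in the average, and it describes an interval of values for $k(y)$. If $|s(y)-s(t)|\le1$, then $|s(y')-s(t')|\le4$, so that $k(y)\ge c/\sigma(t)$. Multiplying the estimates for the two factors proves the claim. ∎

**Lemma 4.** *Let Assumption 1 hold and let $x$ be regular. If $K_1,K_2$ are windows at $x$ with $\int(K_1+K_2)\ge2-C\eta_x^2$, then*
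$$\int f\sqrt{K_1K_2}\,dy\ge(1-C\eta_x^2)f(x)-C\sqrt h\,\eta_x.\tag{12}$$
*If both are products of kernels, then also*
$$\int f\sqrt{K_1K_2}\,dy\ge\frac{\bigl(f(x)-C\sqrt h\,\eta_x\bigr)_+}{1+C\eta_x^2}.\tag{13}$$

*Proof.* Since $f\ge0$, we need to prove (12) only for small $\eta_x$. By (10), the box then lies in the product of pieces containing $x$. On the box,
$$f(y)\ge f(x)+p\cdot(y-x)-L|y-x|^2$$
for some $|p|\le L$. We integrate the three terms against $\sqrt{K_1K_2}$. First,
$$\int\sqrt{K_1K_2}=\tfrac12\int(K_1+K_2)-\tfrac12\int\bigl(\sqrt{K_1}-\sqrt{K_2}\bigr)^2\ge1-C\eta_x^2.$$
Next, $\rho_x$ has barycentre $x$, while $\int|\sqrt{K_1K_2}-\rho_x|\le C\eta_x$ and $|y-x|\le C\sqrt h$ on the supports. The linear term is therefore $O(\sqrt h\,\eta_x)$. The quadratic term is $O(h)$, and $h\le\sqrt h\,\eta_x$. This proves (12).

For small $\eta_x$, (13) follows from (12). Otherwise, consider the points $y$ in the product of pieces containing $x$ for which $|s(y_l)-s(x_l)|\le1$, $l=1,2$. They form a set of area at least $c\sigma_1\sigma_2$, because $\sigma\le2|P|$ on each piece $P$. On this set, $f\ge(f(x)-C\sqrt h)_+$. By Lemma 3(b), the integral is at least $c(f(x)-C\sqrt h)_+$. This gives (13) when $\eta_x$ is bounded below. ∎

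## 4 Error Estimates for the Monotone Schemes

Since $u_h^U\le u_h^V$, it suffices to bound (2) from below and (3) from above.

### 4.1 Schemes based on $Du$

**Lemma 5.** *Under Assumption 1, $u_h^U[f_h](z)\ge u(z)-CE$.*

*Proof.* Extend the discrete solution $u_{ij}$ from the nodes of $\Omega$ to $\mathbb Z^2$ by its value at the nearest node. Let $U=u_{ij}$ on the square of side $h$ centred at $(t_i,t_j)$, and let $w=SU$. Then $w$ is non-decreasing and $0\le w\le u_h^U[f_h](z)$. We claim that, for regular $x$ and $\beta_1,\beta_2>0$,
$$\beta\cdot Dw(x)\ge\sqrt{\beta_1\beta_2}\,\bigl((1-C\eta_x^2)f(x)-C\sqrt h\,\eta_x\bigr).\tag{14}$$

Set
$$a_i(t)=\frac{\kappa(t,t_i-h/2)}{\sigma(t)},\qquad b_i(t)=\frac1h\int_{t_i-h/2}^{t_i+h/2}\frac{\kappa(t,y)}{\sigma(y)}\,dy.$$
We identify sequences and arrays with step functions on the intervals $(t_{i-1},t_i)$ and the cells $Q_{ij}$. By Lemma 3(a), the sequences $(a_i)$, $(a_{i+1})$, $(b_i)$ and $(b_{i-1})$ are kernels at $t$. By (11),
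$$\beta\cdot Dw(x)=h\sum_{i,j}\bigl(\beta_1a_i(x_1)b_j(x_2)\,\Delta_1u_{ij}+\beta_2b_i(x_1)a_j(x_2)\,\Delta_2u_{ij}\bigr).\tag{15}$$
As $f_h\ge f-Lh$, it suffices to bound this from below by $\sqrt{\beta_1\beta_2}\int f_h\sqrt{K_1K_2}$ for two windows to which (12) applies.

*The case $A=A_1$.* By (2), (4) and homogeneity,
$$p_1\Delta_1u_{ij}+p_2\Delta_2u_{ij}\ge hf_{ij}\sqrt{p_1p_2}\qquad\text{for all }p_1,p_2\ge0.$$
This also holds outside $\Omega$, where $f_{ij}=0$. We can therefore take $K_1=a_ib_j$ and $K_2=b_ia_j$.

*The case $A=A_\infty$.* For all $p_0,p_1,p_2\ge0$, we have
$$p_0(\Delta_1u_{ij}+\Delta_2u_{i-1,j})+p_1\Delta_1u_{ij}+p_2\Delta_2u_{ij}\ge hf_{ij}\sqrt{p_0(p_0+p_1+p_2)}.\tag{16}$$
To see this, use (2) with $\alpha=(1,\theta)$ and $\alpha=(\theta,1)$, where $\theta=p_0/(p_0+p_1+p_2)$, and take a convex combination.

By symmetry, we may assume that $\gamma:=\beta_1/\beta_2\ge1$. Define
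$$G_{ij}=a_i(x_1)b_j(x_2),\qquad H_{ij}=b_{i-1}(x_1)a_j(x_2),\qquad e_{ij}=(\beta_2H_{ij}-\beta_1G_{ij})_+.$$
Apply (16) with $p_0=\beta_2H_{ij}-e_{ij}$, $p_1=\beta_1G_{ij}-p_0$ and $p_2=e_{i+1,j}$. After multiplication by $h$ and summation, the left-hand side is exactly (15). The right-hand side has the required form with
$$K_1=G_{ij}+e_{i+1,j}/\beta_1,\qquad K_2=H_{ij}-e_{ij}/\beta_2.$$

Since $\min\{G,H\}\le K_2\le H$, the function $K_2$ is a window. The arrays $G_{i+1,j}$ and $H_{i+1,j}$ are windows as well. With $\omega=C\eta_x/\sqrt{\sigma_1\sigma_2}$, we thus have
$$0\le e_{i+1,j}/\beta_1\le|H_{i+1,j}-G_{i+1,j}|\le4\omega(\sqrt{\rho_x}+\omega).$$
Hence $G\le K_1\le(\sqrt{\rho_x}+3\omega)^2$, and $K_1$ is a window too. Finally, the inequality between arithmetic and geometric means gives
$$\Bigl(\frac1{\beta_2}-\frac1{\beta_1}\Bigr)e=\Bigl(G+H-\gamma G-\frac H\gamma\Bigr)_+\le\bigl(\sqrt G-\sqrt H\bigr)^2.$$
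Therefore $\int(K_1+K_2)\ge\int(G+H)-C\eta_x^2\ge2-C\eta_x^2$. This proves (14).

*Integration along paths.* Since $\beta\cdot Dw\ge0$, the factor $1-C\eta_x^2$ in (14) can be replaced by its positive part. This is at least $\lambda(x_1)\lambda(x_2)$, where $\lambda=(1-C\eta^2)_+$. Integrating along an arbitrary path to $z$ yields
$$u[\lambda(x_1)\lambda(x_2)f](z)\le w(z)-w(0)+C\,u[\sqrt h\,\eta_x](z).$$
The claim now follows from Lemma 2. ∎

### 4.2 Schemes based on $D(u^2)$

**Lemma 6.** *Under Assumption 1, $u_h^V[f_h](z)\le u(z)+CE$.*

*Proof.* Let $\Lambda=1+M\eta^2$, with $M$ to be chosen, and let $\bar f(y)=\Lambda(y_1)\Lambda(y_2)f(y)$. Extend $\bar u=u[\bar f]$ from $\Omega$ to $\mathbb R^2$ by its value at the nearest point, and put $w=S\bar u$. Then $w$ is non-decreasing. By Lemma 2, $0\le w\le u(z)+C_ME$. We turn $w$ into a supersolution in four steps.

*Gradient bounds.* For $y\in\Omega$ and $0<\varepsilon\le\delta(y_l)/4$, with $\mathbf e_l$ the $l$-th unit vector, we claim that
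$$0\le\bar u(y)-\bar u(y-\varepsilon\mathbf e_l)\le\Bigl(\frac{6\,\bar u(y)}{\delta(y_l)}+C_M\Bigr)\varepsilon.\tag{17}$$
Take $l=1$ and write $\delta=\delta(y_1)$. Let $\psi$ be the identity on $[0,y_1-\delta/2]$, and let it map $[y_1-\delta/2,y_1]$ affinely onto $[y_1-\delta/2,y_1-\varepsilon]$. Then $\sqrt{\psi'}\ge1-2\varepsilon/\delta$ and $|\psi(t)-t|\le\varepsilon$. On $[y_1-\delta/2,y_1]$, we have $|(\log\Lambda)'|\le h/\sigma^2\le4/\delta$, independently of $M$. Hence
$$\bar f(\psi(t),t')\sqrt{\psi'(t)}\ge(1-6\varepsilon/\delta)\bar f(t,t')-C_M\varepsilon.$$
Replacing a path $\varphi$ to $y$ by $(\psi\circ\varphi_1,\varphi_2)$ proves (17).

In particular, $\bar u$ is locally Lipschitz near regular points, and so differentiable almost everywhere. Appending a short segment to a path shows that, almost everywhere,
$$\beta\cdot D\bar u\ge\bar f\sqrt{\beta_1\beta_2}\qquad\text{for all }\beta\in\mathbb R^2_{\ge0}.\tag{18}$$

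*Increments.* Let $x$ be the centre of a cell $Q_{ij}\subset\Omega$. There is a constant $C_1$, independent of $M$, such that
$$w_{ij}-w_{i-1,j-1}\le C_1\eta_x^2\,w_{ij}+C_Mh.\tag{19}$$
This is trivial unless $\eta_x$ is small. In that case, fix $\tau$ in the definition of $S$, and let $y$ and $y'$ be the arguments of $\bar u$ for $w_{ij}$ and $w_{i-1,j-1}$. By (9) and (10), we have $0\le y_l-y_l'\le Ch$ and $\delta(y_l)\ge ch/\eta_x^2$. Apply (17) in both variables and average over $\tau$.

*Consistency.* Define
$$k_i(y)=\frac1h\int_{t_{i-1}}^{t_i}\frac{\kappa(t,y)}{\sigma(t)}\,dt,\qquad\mu_i(y)=\frac{\kappa(t_i,y)}{\sigma(y)}.$$
Given $\alpha\in A$, choose $\theta\in[0,1]$ with $\theta\alpha_2=1-\alpha_1$, and put
$$K_1(y)=k_i(y_1)\mu_j(y_2),\qquad K_2(y)=\bigl(\theta\mu_i+(1-\theta)\mu_{i-1}\bigr)(y_1)\,k_j(y_2).\tag{20}$$
By Lemma 3(a), these are products of kernels at $x$. Insert (11) into (4), discard any singular parts of the non-negative measures $\partial_l\bar u$, and use (18). This gives
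$$w_{ij}-\Pi_\alpha w_{ij}\ge h\int\bigl(\alpha_1K_1\partial_1\bar u+\alpha_2K_2\partial_2\bar u\bigr)dy\ge h\sqrt{\alpha_1\alpha_2}\int\bar f\sqrt{K_1K_2}\,dy.$$
On the support of the windows, $\bar f\ge(1+cM\eta_x^2)f$. By (13), we can therefore fix $M$, depending only on $L$ and $T$, such that
$$w_{ij}-\Pi_\alpha w_{ij}\ge(1+C_1\eta_x^2)\,hg_{ij}\sqrt{\alpha_1\alpha_2},\qquad g_{ij}:=\bigl(f_{ij}-C\sqrt h\,\eta_x\bigr)_+.\tag{21}$$

*The supersolution.* Let $\varepsilon=2C_Mh$, with $C_M$ from (19), and define
$$W=\Theta(w),\qquad\Theta(t)=t+\varepsilon+\varepsilon\log(1+t/\varepsilon).$$
Write $w,W$ for the values at the node $(i,j)$, and $w_-,W_-$ for the values at any of its three predecessors. Set
$$\zeta=\frac{\varepsilon}{w+\varepsilon},\qquad\xi=\frac{(1+\zeta)(w-w_-)}W.$$
Since $(1+\zeta)w\le w+\varepsilon\le W$, we have $0\le\xi\le1$, and (19) gives $\xi\le C_1\eta_x^2+\zeta$. Moreover, $\Theta$ is concave with $\Theta'(w)=1+\zeta$, so that $W_-\le(1-\xi)W$. It follows that
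$$W^2-W_-^2\ge2W^2\xi\Bigl(1-\frac\xi2\Bigr)\ge\frac{2W^2\xi}{1+\xi}\ge\frac{2W(w-w_-)}{1+C_1\eta_x^2}.$$
Averaging with the weights of $\Pi_\alpha$ and using (21), we obtain (5) for $g$. Hence
$$u_h^V[g](z)\le W(z)\le w(z)+Ch\log(1+1/h)\le u(z)+CE.$$
Since $f_{ij}\le g_{ij}+C\sqrt h\,\eta_x$, Lemmas 1 and 2 finish the proof. ∎

### 4.3 Convergence of the Value Function

**Theorem 7.** *Let $u_h$ be the solution of $(\mathrm U_1)$, $(\mathrm U_\infty)$, $(\mathrm V_1)$ or $(\mathrm V_\infty)$ with forcing term $f_h$. All maxima below are taken over the grid.*

(a) *Under Assumption 1, every node $z$ off the axes satisfies*
$$|u_h(z)-u(z)|\le C\,\frac h{\sqrt{\ell(z)}}\log\Bigl(1+\frac{\ell(z)}h\Bigr).$$
*In particular,*
$$|u_h(\mathbf 1)-u(\mathbf 1)|\le Ch\log(1/h),\qquad\max|u_h-u|\le C\sqrt h.$$
*If $T=\{0,1\}$, then also $\max|u_h^2-u^2|\le Ch\log(1/h)$.*

(b) *For arbitrary absolutely continuous curves of length one, $\max|u_h-u|\to0$ as $h\to0$.*

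*Proof.* The first estimate combines Lemmas 1, 5 and 6. The next two follow from (7) and the fact that $\ell(\mathbf 1)$ depends only on $T$. If $T=\{0,1\}$, then Lemma 1 gives $u_h(z)+u(z)\le C\sqrt{z_1z_2}\le C\sqrt{\ell(z)}$, which yields the last estimate.

For (b), let $0<\varepsilon<1$ and choose $\tilde q_l\in C^2(I;\mathbb R^d)$ with $\|\tilde q_l-q_l\|\le\varepsilon$. Let $\tilde f=\langle\tilde q_1,\tilde q_2\rangle_+$, and let $\tilde f_h$ consist of its values at the cell centres. This pair satisfies Assumption 1 with $T=\{0,1\}$. Apply (a) to it, and apply (6) to both the continuous and the discrete problem. Since $q_{l,h}\to q_l$, we find that $\limsup_{h\to0}\max|u_h-u|$ is at most an absolute multiple of $\varepsilon$. ∎

For curves satisfying Assumption 1, the distance estimate $\arccos\min\{u_h(\mathbf 1),1\}$ thus has error $O(h\log(1/h))$ if the shape distance is positive, with a constant that also depends on this distance. If the distance is zero, the error is $O(\sqrt{h\log(1/h)})$.

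## 5 Computation of Reparametrisations and Geodesics

### 5.1 Failure of Backtracking

The backtracking of [19] starts at $\mathbf 1$. In each half-open cell $(t_{i-1},t_i]\times(t_{j-1},t_j]$, it moves in the direction $-\alpha^{ij}$, where $\alpha^{ij}$ is the maximiser in the scheme. Such a path can remain trapped on a shock of $u$.

**Theorem 8.** *There are two analytic planar immersions with $f>0$ for which backtracking with $(\mathrm U_1)$ or $(\mathrm V_1)$ returns, for every $h$, a path $\varphi$ with $J(\varphi)<\sup J-\frac1{15}$.*

*Proof.* Let $\vartheta(t)=\frac12\sin(6\pi t)$, and define the curves by
$$\dot c_1=(\cos\vartheta,\sin\vartheta),\qquad\dot c_2=(\cos\vartheta,-\sin\vartheta).$$
Then $f(x)=\cos(\vartheta(x_1)+\vartheta(x_2))\ge\cos1$ and $f_{ij}=f_{ji}>0$, so the discrete solution is symmetric. At a diagonal node, the interpolated value is therefore independent of $\alpha\in A_1$, and the unique maximiser is $(\frac12,\frac12)$. Backtracking returns the diagonal, for which
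$$J=\int_0^1\cos(\sin6\pi t)\,dt\le1-\frac14+\frac1{64}=\frac{49}{64}.$$
On the other hand, $f=1$ on the line $x_2=x_1+\frac16$. Thus $\sup J\ge\frac56>\frac{49}{64}+\frac1{15}$. ∎

### 5.2 Backtracking along Level Sets

Instead of following one trajectory, we use all trajectories of the Markov chain behind the scheme. Let $z=\mathbf 1$, and let $\alpha^{ij}$ be maximisers in $(\mathrm U_1)$ or $(\mathrm U_\infty)$.

1. *Occupation probabilities.* Start a chain at the node $(N,N)$. From $(i,j)$ with $i,j\ge1$, it moves to the three predecessors with the weights of $\Pi_{\alpha^{ij}}$. On the axes, it moves straight to the origin. Compute the probabilities $m_{ij}$ that it visits $(i,j)$.

2. *Distribution function.* Replace each diagonal step by a step to the left followed by a step down. Extend the resulting random staircase by horizontal half-lines at both ends. Let $F(y)$ be the probability that $y\in\mathbb R^2$ lies above it. Thus $F=1-\sum_{k\ge j}m_{ik}\alpha_1^{ik}$ on $Q_{ij}$, and $F\in\{0,1\}$ outside $I^2$.

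3. *Smoothing.* Cut every cell along its antidiagonal. Let $\hat F$ be the piecewise linear interpolant of $SF$ on these triangles.

4. *Choice of a level.* Let $G(\tau)$ be the integral of $f_h\sqrt{dy_1\,dy_2}$ along $\{\hat F=\tau\}\cap I^2$. Choose $\tau\in(0,1)$, not a nodal value of $\hat F$, with $G(\tau)\ge\int_0^1G$.

5. *The path.* Keep those segments of this level set that lie in cells with $f_{ij}>0$. Join them by horizontal and vertical segments to a path $\varphi_h$ from $0$ to $\mathbf 1$.

To see that the last step is possible, note that $\hat F$ is non-increasing in $y_1$ and non-decreasing in $y_2$. If a level set contained two incomparable points, then $\hat F$ would be constant on the rectangle between them, and the level would be a nodal value. All other level sets are therefore totally ordered.

For $g\ge0$, cellwise constant in the first case, define the linear functionals
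$$R[g]=h\sum_{i,j\ge1}m_{ij}\,g_{ij}\sqrt{\alpha_1^{ij}\alpha_2^{ij}},\qquad\Gamma[g]=\int_{I^2}g\sqrt{|\partial_1\hat F\,\partial_2\hat F|}\,dy.$$
Iterating (2) gives $R[g]\le u_h^U[g](\mathbf 1)$, with equality for $g=f_h$. By the coarea formula, $\Gamma[g]$ is the mean over $\tau\in(0,1)$ of the integrals of $g\sqrt{dy_1\,dy_2}$ along the level sets. Hence
$$\Gamma[g]\le u[g](\mathbf 1),\qquad\Gamma[f_h]=\int_0^1G.\tag{22}$$
The two inequalities hold for arbitrary $\alpha^{ij}\in A$. In particular, $R$ and $\Gamma$ satisfy (6).

**Lemma 9.** *Let Assumption 1 hold, and construct $R$ and $\Gamma$ from arbitrary $\alpha^{ij}\in A$. Then*
$$u(\mathbf 1)-\Gamma[f]\le2\bigl(u(\mathbf 1)-R[f_h]\bigr)+Ch\log(1/h).$$

*Proof.* The measures $\partial_2F$ and $-\partial_1F$ are the expected length measures of the horizontal and vertical parts of the staircase. The step from $(i,j)$ contributes

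- the density $m_{ij}\alpha_1^{ij}$ on the top edge of $Q_{ij}$,
- the density $m_{ij}(1-\alpha_1^{ij})$ on its right edge,
- the density $m_{ij}(\alpha_1^{ij}+\alpha_2^{ij}-1)$ on its left edge.

Let $K_1^{ij},K_2^{ij}$ be the windows (20) for $\alpha^{ij}$. By (11) and the symmetry of $\kappa$,
$$\partial_2SF\ge h\sum m_{ij}\alpha_1^{ij}K_1^{ij},\qquad-\partial_1SF\ge h\sum m_{ij}\alpha_2^{ij}K_2^{ij}.$$

Consider first the lower left triangles. On each of them, $\partial_2\hat F$ is the mean of $\partial_2SF$ over the left edge of the cell, and $\partial_1\hat F$ is the mean of $\partial_1SF$ over the bottom edge. On every cell of the plane, replace $K_1^{ij}$ and $K_2^{ij}$ by their means over these respective edges. By Lemma 3(a), the resulting step functions $\hat K_1^{ij},\hat K_2^{ij}$ are again products of kernels at the centre $x$ of $Q_{ij}$. On the lower left triangles, the Cauchy–Schwarz inequality gives
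$$\sqrt{|\partial_1\hat F\,\partial_2\hat F|}\ge h\sum m_{ij}\sqrt{\alpha_1^{ij}\alpha_2^{ij}}\sqrt{\hat K_1^{ij}\hat K_2^{ij}}.$$
Since $f$ varies by $O(h)$ on a cell, the integral of $f\sqrt{\hat K_1^{ij}\hat K_2^{ij}}$ over these triangles is half of the full integral, up to $O(h)$. The upper right triangles are treated in the same way, using the right and top edges.

Let $\bar\Lambda(y)=\Lambda(y_1)\Lambda(y_2)$ with $\Lambda=1+M\eta^2$. On the supports of the windows, $\bar\Lambda\ge1+cM\eta_x^2$. For a sufficiently large fixed $M$, (13) and Lemma 2 therefore give
$$\Gamma[\bar\Lambda f]\ge R[f_h]-C\,R[\sqrt h\,\eta_x]\ge R[f_h]-CE.$$
On the other hand, (22) and Lemma 2 give $\Gamma[\bar\Lambda^2f]\le u(\mathbf 1)+CE$. Since $1\ge2\bar\Lambda-\bar\Lambda^2$, we conclude that
$$\Gamma[f]\ge2R[f_h]-u(\mathbf 1)-CE.$$
As $E\le Ch\log(1/h)$ for $z=\mathbf 1$, this is the claim. ∎

In the operation count below, arithmetic operations, comparisons and elementary functions have unit cost.

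**Theorem 10.** *The path $\varphi_h$ can be computed in $O(N^2)$ operations and has the following properties.*

(a) *Suppose that the curves are piecewise $C^{2,1}$ immersions whose break points belong to $T$, and that $T$ lies on the grid. Then, with a constant depending only on the curves and $T$,*
$$0\le u(\mathbf 1)-J(\varphi_h)\le Ch\log(1/h).$$

(b) *For arbitrary absolutely continuous curves of length one, the method with $T=\{0,1\}$ satisfies $J(\varphi_h)\to u(\mathbf 1)$.*

*Proof.* *Accuracy.* If $q_l$ is replaced by $q_{l,h}$ in (1), then the value at $\varphi_h$ is exactly $G(\tau)\ge\Gamma[f_h]$. By the Cauchy–Schwarz inequality,
$$u(\mathbf 1)\ge J(\varphi_h)\ge\Gamma[f_h]-\|q_1-q_{1,h}\|-\|q_2-q_{2,h}\|.\tag{23}$$
In case (a), both norms and $|\Gamma[f_h]-\Gamma[f]|$ are $O(h)$. Since $R[f_h]=u_h^U[f_h](\mathbf 1)$, the claim follows from Lemma 9 and Theorem 7(a).

In case (b), take $\tilde f$ and $\tilde f_h$ from the proof of Theorem 7. Apply Lemma 9 to this pair, keeping the $\alpha^{ij}$ computed from $f_h$. By Theorem 7(b), $R[f_h]\to u(\mathbf 1)$. Applying (6) to $u$, $R$ and $\Gamma$ then shows that $\limsup_{h\to0}(u(\mathbf 1)-\Gamma[f_h])$ is at most an absolute multiple of $\varepsilon$. Let $\varepsilon\to0$ and use (23).

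*Complexity.* The scheme itself needs $O(N^2)$ operations [19], and steps 1, 2 and 5 are sweeps over the grid.

The operator $S$ acts separately in the two variables. In one variable, it maps a step function with jumps $v_i$ at $t_i$ to a constant plus $\sum_iv_i\Phi(s(t)-s(t_i))$, where $\Phi$ is the distribution function of $\rho$. This function is a quintic polynomial on $[-5,5]$ and constant on either side, and $s$ is given explicitly by arcsines. All nodal values can thus be obtained in $O(N)$ operations from the partial sums of $v_is(t_i)^p$, $0\le p\le5$. Hence step 3 costs $O(N^2)$.

In step 4, each triangle contributes to $G$ a function that is affine between its nodal values. Starting with $(0,1)$, maintain an open interval on which the mean of $G$ is at least $\int_0^1G$. Merge the contributions of all triangles without a nodal value in this interval into one affine function. Split the interval at the median of the nodal values inside it, and keep the part with the larger mean. With linear time selection [3], the cost of a round is proportional to the number of these values, and that number is at least halved. After $O(N^2)$ operations in total, $G$ is affine on the interval, and its midpoint is an admissible level. ∎

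### 5.3 Convergence of the Geodesics

The great circle arc between the registered transforms $q_l(\varphi_{h,l})\sqrt{\varphi_{h,l}'}$, $l=1,2$, connects the two shapes and has length $\arccos J(\varphi_h)$. By Theorem 10, this length always tends to the shape distance. Under a uniqueness assumption, the arcs converge as well. We normalise paths by $\varphi'=(1+v,1-v)$ with $|v|\le1$.

**Corollary 11.** *Let $q_1,q_2$ be continuous, and take $T=\{0,1\}$. Suppose that $J_f$ has a unique normalised maximiser $\varphi$ among the paths to $\mathbf 1$, and that $f(\varphi)>0$ almost everywhere on $\{\varphi_1'\varphi_2'>0\}$. Then $\varphi_h\to\varphi$ uniformly, and the arcs converge uniformly in $L^2$ to the geodesic determined by $\varphi$.*

*Proof.* Let $\chi(v)=\sqrt{1-v^2}$. Every subsequence has a further subsequence along which $v_h$ converges weakly in $L^2$ and $\varphi_h$ converges uniformly. Since $\chi$ is concave, $J_f$ is upper semicontinuous along such sequences. By Theorem 10(b), the limit is a maximiser, and so it equals $\varphi$.

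It follows that $\int f(\varphi)\chi(v_h)\to\int f(\varphi)\chi(v)$. As $\chi''\le-1$,
$$\frac18\int f(\varphi)(v_h-v)^2\le\int f(\varphi)\Bigl(\chi\Bigl(\frac{v_h+v}2\Bigr)-\frac{\chi(v_h)+\chi(v)}2\Bigr).$$
By weak upper semicontinuity, the upper limit of the right-hand side is at most zero. Thus $v_h\to v$ in measure on $\{|v|<1\}$. On $\{v=\pm1\}$ we have $|v_h-v|=\pm(v-v_h)$, so weak convergence implies convergence in $L^1$. By bounded convergence, the registered transforms converge in $L^2$. Their limits have inner product $u(\mathbf 1)\ge0$ and are not antipodal, so the arcs converge too. ∎

## 6 Sharpness of the Rate

**Theorem 12.** *For each of the four schemes, there are polygons with at most two edges such that $|u_h(\mathbf 1)-u(\mathbf 1)|\ge ch\log(1/h)$ for all large even $N$.*

*Proof.* Let $N=2n\ge16$. We use a unit segment and a polygon with two orthogonal edges of length $\frac12$, the first of them in the direction of the segment. Both are parametrised by arc length.

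*The schemes $(\mathrm U_1)$ and $(\mathrm V_1)$.* Let both curves be the polygon. Then $u(\mathbf 1)=1$, and $f$ is the indicator function of the two diagonal quarter squares. On the first of these, $W_{ij}=h\sqrt{ij}$ satisfies (5). Hence $u_h^V\le\frac12$ at all nodes with $\min\{i,j\}\le n$.

On the second, let $W_{n+i,n+j}=\frac12+hp_ip_j$, where $p_0=0$ and the positive numbers $p_i$ are defined by
$$2p_i(p_i-p_{i-1})=1+\varepsilon_i,\qquad\varepsilon_i=4\sqrt{h/i}\le1.$$
Then $i/2\le p_i^2\le2i$, and therefore $\Delta_1W\le hp_j/p_i\le\varepsilon_i/2$. Since $2W\ge1$,
$$\Delta_1(W^2)\ge2W\Delta_1W\,(1-\Delta_1W)\ge Whp_j/p_i.$$
Likewise $\Delta_2(W^2)\ge Whp_i/p_j$, so (5) holds. Moreover,
$$p_i^2-p_{i-1}^2=1+\varepsilon_i-\frac{(1+\varepsilon_i)^2}{4p_i^2}\le1+\varepsilon_i-\frac1{8i},\qquad\sum_{i\le n}\varepsilon_i\le8.$$
Thus $u_h^U(\mathbf 1)\le u_h^V(\mathbf 1)\le1-\frac18h\log n+8h$.

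*The scheme $(\mathrm U_\infty)$.* Let $c_1$ be the segment and $c_2$ the polygon. Then $f=1$ for $x_2<\frac12$ and $f=0$ otherwise. Hence $u(\mathbf 1)^2=\frac12$ and $u_h(\mathbf 1)=u_{Nn}$. Define increasing sequences by
$$\bar p_0=1,\quad2\bar p_{i-1}(\bar p_i-\bar p_{i-1})=1,\qquad p_0=0,\quad2p_j(p_j-p_{j-1})=1,$$
and let $W_{ij}=h\bar p_ip_j$. By (4),
$$W_{ij}-\Pi_\alpha W_{ij}\ge\frac h2\Bigl(\alpha_1\frac{p_j}{\bar p_{i-1}}+\alpha_2\frac{\bar p_{i-1}}{p_j}\Bigr)\ge h\sqrt{\alpha_1\alpha_2},$$
so $u_{ij}\le W_{ij}$ by induction. The recursions give $\bar p_{i-1}^2\ge i$ and $p_j^2\le j$, and then
$$\bar p_i^2-\bar p_{i-1}^2\le1+\frac1{4i},\qquad p_j^2-p_{j-1}^2\le1-\frac1{4j}.$$
Consequently, $u_h(\mathbf 1)^2\le h^2\bar p_N^2p_n^2\le\frac12-\frac18h\log N+O(h)$.

*The scheme $(\mathrm V_\infty)$.* Let both curves be the segment, so that $f=1$ and $u(\mathbf 1)=1$. By Lemma 1, $u_{ii}\le2ih$. The choice $\alpha=(1,1)$ in (3) gives
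$$u_{ii}-u_{i-1,i-1}\ge h+\frac{h^2}{2u_{i-1,i-1}+h}\ge h+\frac h{4i}.$$
Hence $u_h(\mathbf 1)\ge1+\frac14h\log N$. ∎

Replacing the curves by $(c_1,0)$ and $(c_2,c_2)/\sqrt2$ in $\mathbb R^4$ divides $f$, $u$ and $u_h$ by $\sqrt2$. The rate is therefore also sharp for the distance between distinct shapes.

## 7 Conclusion

The four monotone schemes of [19] converge for all absolutely continuous curves of positive length. For piecewise $C^{2,1}$ immersions with break points on the grid, their worst-case error in the optimal value has the exact order $h\log(1/h)$. This is consistent with the nearly linear convergence seen in practice. Accurate values do not by themselves make backtracking reliable, but a suitable level set of the smoothed distribution function attains the same order of accuracy at the same order of cost.

We have not settled the following questions:

- the sharp rate for curves of intermediate regularity, such as curves of bounded curvature;
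- whether the original backtracking can also fail for $(\mathrm U_\infty)$ and $(\mathrm V_\infty)$;
- whether the estimates extend to the other admissible sets and interpolations allowed in [19].
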